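# Decentralized Solvers with Polynomially Many Rounds for Bounded-Degree Constraint Satisfaction and Collision-Free Channel Access

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a decentralized solver for a Constraint Satisfaction Problem (CSP), each variable observes only whether all of its own constraints hold, and keeps its value whenever they do. The known general guarantees for such solvers are exponential in the number $N$ of variables. It is shown here that, given a common round counter and unrestricted local computation, one solver handles every satisfiable CSP with $B$ values and maximum degree $\Delta$ in $(N+B^{\Delta+1})^{O(1)}$ expected rounds. For $\Delta\ge2$, this is optimal up to the constant in the exponent. For fixed $\Delta$ and a fixed tractable constraint language, the local computation can be made polynomial too. Slots are assigned to stations in $(N+B)^{O(1)}$ expected rounds on every conflict graph, for any feasible number of slots. For binary constraints and fixed $B$, bounded degeneracy suffices for polynomially many rounds, and an exponential dependence on the degeneracy is unavoidable. The solvers are also adapted to channel errors.

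**Index Terms—** Decentralized constraint satisfaction solver, convergence time, Medium Access Control

## I. Introduction

Learning MAC protocols build a collision-free schedule from acknowledgments alone: a station that succeeds keeps its slot, and a station that collides may move [1], [2]. Duffy, Bordenave and Leith [3] extended this principle to arbitrary CSPs. In their decentralized solver, a variable is told only whether all of its constraints hold. Barcelo et al. [1] computed the expected convergence time of the memoryless version of that solver for a single collision domain. They also pointed out how little was understood about decentralized solvers, as opposed to distributed solvers, which exchange messages [5], [6].

The basic question is how many rounds are lost by giving up messages. For fixed parameters, the bound in [3] is $\exp(O(N^2))$ rounds for a general CSP and $\exp(O(N))$ rounds for graph coloring. Fast convergence is known when there is slack. For example, $O(N\log N)$ rounds suffice to color a graph with more than $\Delta$ colors [4]. To our knowledge, all earlier guarantees that cover every satisfiable instance are exponential in $N$, even for bounded degree and even for coloring.

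In this work, we show that this exponential cost can be avoided. We assume a common round counter and, unless stated otherwise, we count rounds and not local computation.

The first contribution is a solver that needs $(N+B^{\Delta+1})^{O(1)}$ expected rounds on every satisfiable CSP, without knowing $N$ or $\Delta$ (Theorem 1). For $\Delta\ge2$, every solver needs $\Omega(N+B^{\Delta+1})$ rounds in the worst case (Theorem 6). Polynomially many rounds therefore suffice for all problems of degree $\Delta$ exactly when $\Delta\log B=O(\log N)$. In contrast, the solvers of [1], [3] need exponentially many rounds on some bounded-degree problems (Theorem 7). For fixed $\Delta$, every finite constraint language that can be solved centrally in polynomial time also has a decentralized solver with polynomial local computation (Theorem 2).

The second contribution concerns large degrees. Slot assignment takes polynomially many rounds on every conflict graph, even with the smallest feasible number of slots (Theorem 3). For general binary constraints, the exponential part of the cost is governed by the degeneracy of the graph (Theorems 4 and 6). The third contribution is the adaptation to channel errors (Theorem 5).

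Several ingredients are borrowed. Recording and exchanging forbidden combinations of values is standard in distributed solvers [5]. Proposing a solution of the constraints discovered so far is the trial-and-error method of [7], where a central agent is told the index of a violated constraint. Deliberate collisions serve as signals in multiplayer bandits [8], where a player may move at will. The difficulty here is that a satisfied variable cannot move, a variable that stays unsatisfied observes nothing, and an experiment cannot always be undone. We show that a violated constraint that survives all experiments provides enough communication to make progress.

## II. System Model

### A. The Constraint Satisfaction Problem

There are $N$ variables with values in $\{1,\dots,B\}$, $B\ge2$, and a set of clauses, each involving some of the variables. An assignment *satisfies a variable* if all clauses involving that variable hold. It is a *solution* if all clauses hold. We always assume that a solution exists.

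Two variables are neighbors in the *constraint graph* if some clause involves both. Let $\mathcal N(y)$ consist of $y$ and its neighbors, and let $\Delta$ be the maximum degree. The *degeneracy* is the largest minimum degree of a subgraph.

A CSP is *binary* if each clause involves at most two variables. Values of two neighbors are then *compatible* if they satisfy all clauses involving both. A *slot assignment problem* is a binary CSP whose two-variable clauses forbid only pairs of equal values. This covers arbitrary conflict graphs, lists of permitted slots, and the channel-dependent interference of [3].

### B. Decentralized Solvers

In each round, every variable takes a value and then learns whether it is satisfied. All variables start in the same round and run the same program, with private memory and private random bits. They know $B$ and receive no other information. A variable that is satisfied must keep its value in the next round, so a solution is never left.

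The *convergence time* $T$ is the first round from which the assignment is a fixed solution. Logarithms are to base 2.

## III. Construction of the Solver

### A. Phases, Steps and Epochs

The solver runs in *phases* indexed by $n=B,2B,4B,\dots$, whose lengths are fixed in advance. At the start of a phase, every variable discards what it has learned and keeps its value for one round. It also draws a uniform *name* from $\{1,\dots,m\}$, where $m=n^3$.

A phase is *valid* if the names are distinct and $n\ge n_0$, for a threshold $n_0\ge N$ specified later. Nothing is required of the other phases. If a variable cannot carry out an instruction in such a phase, it keeps its value until the phase ends. We now consider a valid phase, starting from an arbitrary assignment, and identify variables with their names.

A *step* consists of $n$ rounds during which each variable has a fixed *goal* value. A variable moves to its goal whenever it was unsatisfied in the preceding round, and otherwise stays. All moves of the solver are of this form, so the rule of Section II-B is respected.

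**Lemma 1.** *After a step, the following hold.*

*(a) Every variable has its previous value or its goal. It has its goal if it was unsatisfied before the step.*

*(b) All variables of a violated clause are at their goals. In particular, $y$ is satisfied if the assignment formed by the goals satisfies $y$.*

*(c) Another step with the same goals changes nothing.*

*Proof.* Part (a) is immediate. Each variable moves at most once, and after a round without a move there are no further moves. After $n\ge N$ rounds, either all variables have moved or such a round has occurred. In both cases, every unsatisfied variable is at its goal. This gives (c). It also gives (b), since all variables of a violated clause are unsatisfied. ∎

A *trip* is a sequence of steps followed by a return step, in which the goal of each variable is the value it had when the trip began. The return step need not restore that assignment, because satisfied variables do not move.

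A *fact* is a constraint on the values of some names. Each variable $v$ stores a set $K_v$ of facts, initially empty. We fix a deterministic rule $\alpha$ that maps each satisfiable set of facts to an assignment of all names that satisfies it, such as the lexicographically first one. A phase consists of *epochs* with four parts.

1. *Aim.* Each variable computes its *target* $g_v=\alpha(K_v)_v$. One step is made with goals $g$.
2. *Explore.* A sequence of trips with $E$ steps in total is made. Let $x^j$ be the assignment after the $j$th of these steps. Variable $v$ remembers $x^j_v$ and whether it was satisfied.
3. *Talk.* The trips of Section III-B are made.
4. *Learn.* Each variable that is now unsatisfied adds to its store the facts it has received and those produced by a *learning rule*.

Section IV specifies the exploration and the learning rule. The *rest states* of an epoch are the assignments after the first part and after each trip. A variable is *persistent* if it is unsatisfied in the last rest state.

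**Lemma 2.** *A variable that is unsatisfied in a rest state is unsatisfied and at its target in that rest state and in all earlier ones of the epoch.*

*Proof.* By Lemma 1(b), the variables of a clause violated after a trip have the values they had before the trip. The clause was therefore violated before the trip as well. In the first rest state, its variables are at their targets, again by Lemma 1(b). ∎

### B. Sending a Message Through the Feedback

The message of a variable $u$ is its store $K_u$, encoded in $W$ bits. There is one trip for each $j\le E$, each name $u\le m$ and each position $i\le W$. It has three steps before the return step.

If a variable named $u$ is unsatisfied when the trip begins, it is the *speaker*. Every other variable $v$ has goal $x^j_v$ in all three steps. The three goals of the speaker are

$$
(g_u,\ x^j_u,\ x^j_u)\quad\text{if its $i$th bit is 0},\qquad
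(g_u,\ g_u,\ x^j_u)\quad\text{if it is 1}.
$$

A variable $y$ *hears* 0 if it is unsatisfied after the first step and satisfied after the second. It hears 1 if it is unsatisfied after the second step and satisfied after the third. It *receives from $u$ through $x^j$* if it hears a bit for every position $i$. The case $y=u$ is allowed.

A set $Q$ of variables *blocks* $y$ if no assignment that agrees with $g$ on $Q$ satisfies $y$.

**Lemma 3.**

*(a) If $y$ receives from $u$ through $x^j$, then $u$ was a speaker and the bits heard encode $K_u$. Moreover, some clause involving both $y$ and $u$ is violated by the assignment obtained from $x^j$ by giving $u$ the value $g_u$.*

*(b) Let $Q$ be a set of persistent variables that blocks $y$, and let $u\in Q$. If $x^j$ satisfies $y$ and agrees with $g$ on $Q\setminus\{u\}$, then $y$ receives from $u$ through $x^j$.*

*Proof.* (a) By Lemma 1(c), the second or third step can change the assignment only if a speaker changes its goal in it. Hence a speaker exists and the bit is correct. Just before this change, some clause involving $y$ is violated, and its variables are at their goals by Lemma 1(b). If this clause did not involve $u$, none of its variables would move, and $y$ would stay unsatisfied.

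(b) By Lemma 2, $u$ is the speaker, and the variables in $Q$ start each trip at their targets. Until $u$ switches, their goals are their targets. They therefore stay in place and $y$ is unsatisfied. After the switch, the goals form $x^j$, and $y$ becomes satisfied by Lemma 1(b). ∎

### C. Calculating the Number of Rounds

We require two properties of the exploration and the learning rule.

**(R1)** Every fact produced holds in all solutions. At most $F$ different facts can be produced in a phase, and any set of them fits in $W$ bits.

**(R2)** Suppose a clause $C$ is violated in the last rest state and involves $y$. Then there is a set $Q$ of variables of $C$ such that $y$ receives from every $u\in Q\setminus\{y\}$, and $y$ produces a fact that is violated by every assignment agreeing with $g$ on $Q$.

**Lemma 4.** *Under (R1) and (R2), a valid phase with $nF+1$ epochs ends in a solution.*

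*Proof.* By (R1) and Lemma 3(a), all stores are satisfiable, so the targets are defined. Suppose a clause $C$ is violated at the end of an epoch. Among its variables, choose $y$ with the fewest stored facts at the start of the epoch, and take $Q$ from (R2).

If $K_u\not\subseteq K_y$ for some $u\in Q$, then $y$ receives a new fact. Otherwise, the choice of $y$ gives $K_u=K_y$ for all $u\in Q$. Then $\alpha(K_y)$ agrees with $g$ on $Q$, so it violates the fact produced by $y$. Since $\alpha(K_y)$ satisfies $K_y$, this fact is new.

Thus $\sum_v|K_v|$ increases in every epoch that does not end in a solution. This sum is at most $nF$. ∎

With $nF+1$ epochs, the number of rounds in phase $n$ is

$$
\ell_n=O(n^2F\,mWE). \tag{1}
$$

Let $n_1\le2\max(n_0,B)$ be the first phase index that is at least $n_0$. Phase $n=2^jn_1$ has a repeated name with probability at most $N^2/(2n^3)\le2^{-j}/N$, independently of the other phases. It therefore starts before convergence with probability at most $2^{-j(j-1)/2}$. If $\ell_n\le An^c$ for all $n$, with $c\ge1$, it follows that

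$$
\mathbb E T\le An_1^c\Big(1+\sum_{j\ge0}2^{jc-j(j-1)/2}\Big)\le 2^{O(c^2)}A\,(n_0+B)^c. \tag{2}
$$

## IV. The Convergence Time

We use the universal sets of Naor, Schulman and Srinivasan [9]. For $1\le r\le k$ and $k\ge2$, there is a set of $2^{O(r)}\log k$ binary strings of length $k$ that shows every pattern on any $r$ positions. It can be constructed in time polynomial in $k$ and $2^r$.

Give each name $\lceil\log B\rceil$ positions, and map their bit patterns onto $\{1,\dots,B\}$. This yields a family $\mathcal H_t$ of $B^{O(t)}\log m$ assignments of the names that shows every pattern of values on any set of at most $t$ names.

### A. Problems of Small Degree

**Theorem 1.** *There is a decentralized solver such that, on every satisfiable CSP,*

$$
\mathbb E T\le (N+B^{\Delta+1})^{O(1)}.
$$

*The constant is absolute, and the solver knows neither $N$ nor $\Delta$.*

*Proof.* Let $n_0=\max(N,B^{\Delta+1})$ and $t=\lfloor\log n/\log B\rfloor$. In a valid phase, $|\mathcal N(y)|\le t$ for all $y$. The exploration has one trip for each $h\in\mathcal H_t$. It consists of a step with goals $h$ and the return step. Write $x^h$ for the assignment after the first of these steps.

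Let $S_y$ be the set of names from which a persistent variable $y$ receives. By Lemma 3(a), $S_y\subseteq\mathcal N(y)$. The learning rule produces the fact that the values on $S_y$ belong to

$$
R_y=\{\,h|_{S_y} : h\in\mathcal H_t,\ x^h\text{ satisfies }y\,\}.
$$

The variable $y$ can compute this set from its own feedback. We claim that

$$
R_y=\{\,z|_{S_y} : z\text{ is an assignment that satisfies }y\,\}. \tag{3}
$$

If $z$ satisfies $y$, some $h$ agrees with $z$ on $\mathcal N(y)$, and $x^h$ satisfies $y$ by Lemma 1(b). Conversely, every member of $S_y$ was a speaker. By Lemma 2, it was unsatisfied at the start of every exploration trip. Lemma 1(a) then gives $x^h=h$ on $S_y$. This proves (3).

By (3), the fact holds in every solution and is determined by $y$ and $S_y$. Hence (R1) holds with $F=n2^t\le n^2$ and $W=O\big(F(B^t+t\log m)\big)$.

For (R2), the variables of $C$ are persistent and block $y$, by Lemma 2. Let $Q$ be a minimal subset of them that blocks $y$. For each $u\in Q$, minimality gives an assignment that satisfies $y$ and agrees with $g$ on $Q\setminus\{u\}$. Choose $h$ equal to it on $\mathcal N(y)$. By Lemmas 1 and 2, $x^h$ also satisfies $y$ and agrees with $g$ on $Q\setminus\{u\}$. Lemma 3(b) gives $u\in S_y$. So $Q\subseteq S_y$, and by (3) the fact excludes every assignment that agrees with $g$ on $Q$.

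Finally, $E=2|\mathcal H_t|=n^{O(1)}$, and (1) and (2) give the bound. ∎

### B. The Cost of Local Computation

Evaluating $\alpha$ means solving a CSP. Some such cost is unavoidable unless $\mathrm{NP}=\mathrm{RP}$, because 3-SAT with bounded degree is NP-hard [13]. However, (3) shows that the facts inherit the structure of the clauses.

**Theorem 2.** *Fix $B$, $\Delta$ and a finite set $\Gamma$ of relations. Suppose a deterministic polynomial-time algorithm finds a solution of every satisfiable CSP whose clauses use relations from $\Gamma$. Then the satisfiable instances of this kind with degree at most $\Delta$ have a decentralized solver with $\mathbb ET=O(N^7\log^2N)$, whose expected total computation until convergence is polynomial in $N$.*

*Proof.* Use the solver of Theorem 1 with $t=\Delta+1$ and $n_0=N$. Then $F=O(n)$, $W=O(n\log n)$ and $E=O(\log n)$. By (1), $\ell_n=O(n^7\log^2n)$, and summing as in (2) gives the bound on $\mathbb ET$.

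By (3), each fact is defined by a conjunction of $\Gamma$-clauses on at most $\Delta+1$ variables, some of them existentially quantified. Only finitely many relations arise in this way, so a fixed table can hold one definition of each.

To compute $\alpha(K)$, list the facts in a canonical order, replace each by its definition with fresh auxiliary variables, and run the given algorithm. Names that do not occur get the value 1. The algorithm is stopped at its polynomial time bound, so each phase, valid or not, uses $n^{O(1)}$ computation. The sum in (2) applies again. ∎

By the dichotomy theorem [10], [11] and the reduction of search to decision [12], the hypothesis holds for every finite $\Gamma$ whose CSP is not NP-complete. Examples are 2-SAT, Horn 3-SAT, and systems of three-variable linear equations over a finite field.

### C. Slot Assignment on Arbitrary Conflict Graphs

For binary problems, the degree matters only during the exploration. Call an exploration *complete* if it has the following property: whenever $y$ is persistent and some solution gives $y$ the value $g_y$, some $x^j$ satisfies $y$ and has $x^j_y=g_y$.

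**Lemma 5.** *For a binary CSP and a complete exploration, there is a learning rule for which (R1) and (R2) hold with $n_0=N$ and $F,W=n^{O(1)}$.*

*Proof.* A persistent variable $y$ produces facts of two kinds.

- If no $x^j$ with $x^j_y=g_y$ satisfies $y$, it produces "$x_y\ne g_y$". This holds in all solutions, by completeness.
- If it receives from some $u\ne y$ through an $x^j$ with $x^j_y=g_y$, it computes $g_u$ from $K_u$ and produces "$(x_y,x_u)\ne(g_y,g_u)$". This holds in all solutions by Lemma 3(a), since the clauses are binary.

There are at most $2n^2B^2$ such facts, which proves (R1).

If $y$ produces a fact of the first kind, (R2) holds with $Q=\{y\}$. Otherwise, some $x^j$ with $x^j_y=g_y$ satisfies $y$. The violated clause $C$ must then involve a second variable $u$, and $Q=\{y,u\}$ blocks $y$. By Lemma 3(b), $y$ receives from $u$ through $x^j$, so it produces the required fact. ∎

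**Theorem 3.** *There is a decentralized solver with $\mathbb ET\le(N+B)^{O(1)}$ on every satisfiable slot assignment problem.*

*Proof.* For each name $y$ and each slot $b$, make a trip with one step before the return. In this step, $y$ has goal $g_y$ and all other variables have goal $b$. If $g_y$ is the slot of $y$ in some solution and $b\ne g_y$, these goals satisfy $y$. By Lemmas 1 and 2, the exploration is complete. Since $E=2mB$, the result follows from Lemma 5, (1) and (2). ∎

### D. Binary Problems of Small Degeneracy

With arbitrary binary clauses, the neighbors of a high-degree variable must first learn which values accommodate it. They learn this only by being satisfied themselves, which requires help from their own neighbors.

**Theorem 4.** *For every $d\ge1$, there is a decentralized solver such that, on every satisfiable binary CSP of degeneracy at most $d$,*

$$
\mathbb ET\le B^{O(d)}(N+B)^{O(\log(dB))}.
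$$

*The constants are absolute.*

For fixed $B$, this bound is polynomial on all planar graphs. For fixed $B$ and arbitrary $d$, it is at most $2^{O(d)}N^{O(\log\log N)}$.

*Proof.* We construct a complete exploration. It has one trip for each name $y$. Until the return step, the goal of $y$ is its current value, overriding all instructions below. We first describe a random schedule known to all variables, and then fix it.

*The schedule.* Put

$$
D=4d,\qquad L=\lfloor\log n\rfloor+1,\qquad \kappa=5B^6(D+1),
$$

$$
Z=n\big(\kappa(D+1)\big)^L,\qquad p=\frac1{2m^2B^2},\qquad J=\frac{8Z}{p}.
$$

The trip is divided into *blocks* of $J$ independent *actions*. Each variable $u$ keeps a counter $c_u(w,b,a)$ for every name $w$ and values $b,a$. The counters are reset to zero in each block. They measure the evidence against answering $a$ when $w$ takes $b$. Let $\mu_u(w,b)=\min_a c_u(w,b,a)$, and let the *answer* $s_u(w,b)$ be the smallest minimizing value.

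With probability $1/2$, an action is a *shake*: one step with independent uniform goals. Otherwise it is a uniformly chosen *test* $(w,b,v,a)$, where $w,v$ are names and $b,a$ are values. Each test has probability $p$.

Throughout a test, $v$ has goal $a$. In its first step, all other variables have their current values as goals. Those that are satisfied after this step are *quiet*. Then, for each $\theta\in\{0,\dots,J\}$ and $h\in\mathcal H_D$, there is one step in which each $u\ne v$ takes the first applicable goal from this list:

1. $b$, if $u=w$;
2. its value after the first step, if $u$ is quiet;
3. $s_u(v,a)$, if $\mu_u(v,a)\le\theta$;
4. $h_u$.

The test *fails* if $v$ is unsatisfied before it and after each of its steps. In that case, $v$ increases $c_v(w,b,a)$ by one.

Let $\tau$ be a solution that agrees with the value held by $y$. We show that, from any starting assignment, with probability at least $1/2$, $y$ is satisfied at the start of a block or after one of its steps.

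*Levels.* Repeatedly remove all variables of degree at most $D$ in the remaining graph, and give level $i$ to those removed in the $i$th pass. Every subgraph has average degree at most $2d$, so each pass removes more than half of the variables, and there are at most $L$ levels. The *children* of $v$ are its neighbors of lower level. At most $D$ of its neighbors are not children. The levels are used only in the analysis.

At any time, let $\theta_v$ be the maximum of $\mu_u(v,\tau_v)$ over the children $u$ of $v$, or zero if there are none. Say that $v$ is *obstructed* if it is unsatisfied and has a neighbor $u\ne y$ such that:

- $u$ would be unsatisfied if the value of $v$ were set to $\tau_v$;
- $s_u(v,\tau_v)$ is incompatible with $\tau_v$; and
- $\mu_u(v,\tau_v)\le\theta_v$.

Let $X_v$ count the actions of the block before which $v$ is obstructed.

*Correct answers fail only under obstruction.* Suppose $v$ is unsatisfied but not obstructed, and consider a test $(w,\tau_w,v,\tau_v)$. After its first step, $v$ has the value $\tau_v$ and no other variable has moved.

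Take the step with $\theta=\theta_v$ and with $h$ equal to $\tau$ on the neighbors of $v$ that are not children. The goals of $y$ and $w$ agree with $\tau$. A quiet neighbor has a goal compatible with $\tau_v$. So does a neighbor that uses its answer, since $v$ is not obstructed. The remaining neighbors are not children, so their goals agree with $\tau$. By Lemma 1(b), the test does not fail.

Consequently, for a child $u$ of $v$, the final value $c^*_{uv}$ of the counter $c_u(v,\tau_v,\tau_u)$ satisfies

$$
\mathbb E\,c^*_{uv}\le p\,\mathbb EX_u. \tag{4}
$$

*Obstructions count against wrong answers.* Suppose $v$ is obstructed by $u$ and at least three actions remain. Put $a=s_u(v,\tau_v)$. Choose a clause involving $u$ that is violated once $v$ is set to $\tau_v$. With probability at least $p/(4B^5)$, the next three actions are:

1. a shake in which $v$ has goal $\tau_v$ and the variables of that clause other than $v$ have their current values as goals;
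2. a shake in which $v$ has goal $\tau_v$ and $u$ has goal $a$;
3. the test $(v,\tau_v,u,a)$.

By Lemma 1(a), after the first shake $v$ has the value $\tau_v$ and $u$ is unsatisfied. After the second, $u$ has the value $a$. Both keep these incompatible values during the test, so it fails.

The counter that increases had the value $\mu_u(v,\tau_v)$, since shakes do not change counters. If $u$ is a child, this value is at most $c^*_{uv}$. Otherwise it is at most $\theta_v\le\sum_{u'}c^*_{u'v}$. Here and below, sums run over the children of $v$. Each neighbor has $B$ relevant counters, so the number of these increases is at most

$$
B\sum_u(1+c^*_{uv})+BD\Big(1+\sum_uc^*_{uv}\Big).
$$

Their expected number is at least $p(\mathbb EX_v-2)/(4B^5)$, because different starting actions give different increases. With $z_v=1+p\,\mathbb EX_v$, inequality (4) yields

$$
z_v\le\kappa\Big(1+\sum_u z_u\Big). \tag{5}
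$$

*Success of a block.* A path that always passes to a child has at most $L$ vertices. By choosing its last vertex and moving upward, we see that there are at most $n(D+1)^L$ such paths. Iterating (5) gives $z_y\le Z$. By Markov's inequality, $X_y\le J/2$ with probability at least $3/4$.

Whenever $y$ is not obstructed, the next action is the test $(y,\tau_y,y,\tau_y)$ with probability $p$, and that test does not fail. The probability of missing it on the first $J/2$ such occasions is at most $(1-p)^{J/2}\le e^{-4}$. The block therefore succeeds with probability at least $1/2$.

*Fixing the schedule.* We argue as for universal traversal sequences [14]. Given the schedule, a trip is determined by the names in use, the forbidden values and pairs, the starting assignment, and $y$. There are $2^{O(m^2B^2)}$ such cases. By the union bound, some sequence of $O(m^2B^2)$ blocks succeeds in every case with at most $n$ variables and degeneracy at most $d$ in which the value of $y$ extends to a solution. All variables find the first such sequence by exhaustive search and use it.

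This exploration is complete and has $E=B^{O(d)}n^{O(\log(dB))}$ steps. Lemma 5, (1) and (2) give the theorem, since the factor $2^{O(\log^2(dB))}$ from (2) is absorbed in the stated bound. ∎

### E. The Solver in the Presence of Channel Errors

As in [1], suppose that each success is reported as a failure with probability $\epsilon$, independently, and that failures are always reported correctly. The obligation to stay now applies to reported successes. With such errors, the Markov chain of [1] has no absorbing state. A solver with memory can still settle permanently.

**Theorem 5.** *Each solver of Theorems 1–4 can be modified, without knowledge of $\epsilon$, so that the following holds for every fixed $\epsilon<1$. The time $T$ is finite almost surely. With probability $1-O_\epsilon(1/N)$, it is $O(\Lambda\log^2\Lambda)$, where $\Lambda$ is the bound in the corresponding theorem.*

*Proof.* Repeat each round of phase $n$ exactly $\lceil\log^2\ell_n\rceil$ times with the same values. A variable treats the round as a success if any repetition is reported as one. For $n\ge N$, the probability that some variable misreads some round of the phase is at most

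$$
N\ell_n\,\epsilon^{\log^2\ell_n}=O_\epsilon(1/n),
$$

since $\ell_n\ge n$. A repeated name has probability at most $1/n$.

These bounds sum to $O_\epsilon(1/N)$ over the phases from $n_1$ on. If none of these events occurs, phase $n_1$ reaches a solution and no later phase leaves it. By the Borel–Cantelli lemma, almost surely only finitely many of them occur, so $T$ is finite. ∎

## V. Lower Bounds

The next theorem holds even if the variables know the constraint graph and their places in it, and may move when satisfied.

**Theorem 6.** *Consider any solver with the feedback of Section II-B.*

*(a) On every graph with $N$ vertices and degeneracy $d\ge1$, there is a satisfiable binary CSP with*

$$
\Pr\{T>B^{d+1}/(2N)\}\ge1/2.
$$

*(b) For $2\le\Delta<N$, there is a satisfiable binary CSP with $N$ variables and degree at most $\Delta$ such that*

$$
\Pr\{T>(N+B^{\Delta+1})/3\}\ge1/2.
$$

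*Proof.* (a) Draw a uniform assignment $\tau$, and let each edge $uv$ allow only the pair $(\tau_u,\tau_v)$. Take a subgraph $H$ of minimum degree $d$, and fix the random bits of the solver.

Up to and including the first round in which one of them is satisfied, the variables of $H$ follow fixed sequences of values. To be satisfied, a variable and at least $d$ of its neighbors in $H$ must agree with $\tau$. Hence $\Pr\{T\le r\}\le rNB^{-(d+1)}$ on average over $\tau$. Take $r=B^{d+1}/(2N)$ and a $\tau$ for which this bound holds.

(b) Apply the same construction to a clique on $\Delta+1$ variables, leaving the others unconstrained. The variables of the clique are all satisfied or all unsatisfied, so the factor $N$ disappears. For some $\tau$, we get $\Pr\{T>B^{\Delta+1}/2\}\ge1/2$.

Next, take the clauses $x_i=x_{i+1}$ for $i<N$, and the clause $x_1=b$ with $b$ uniform. By induction on $r$, the value of variable $i$ in a round $r\le i$ does not depend on $b$. So variable $N$ equals $b$ in round $N$ with probability $1/B$. For some $b$, we get $\Pr\{T>N\}\ge1/2$.

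The larger of $N$ and $B^{\Delta+1}/2$ is at least $(N+B^{\Delta+1})/3$. ∎

Finally, no sharper analysis of the earlier solvers could give Theorem 1 or Theorem 3. In the solver of [3] with fixed parameters, the values in a round are independent given the past. In the first round and after every failure, a variable takes each value with probability at least some $\gamma>0$. The solver of [1] is a special case.

**Theorem 7.** *Let $B=2$. For every $\gamma>0$, there are a degree $\Delta$ and arbitrarily large $\Delta$-regular bipartite conflict graphs on which any solver with these two properties has $\mathbb ET\ge e^{\Omega(N)}$.*

*Proof.* Choose $\Delta\ge160$ with $(1-\gamma)^{\Delta/4}\le1/10$. By [15], there are arbitrarily large connected $\Delta$-regular bipartite graphs whose eigenvalues other than $\pm\Delta$ are at most $2\sqrt\Delta$ in absolute value. Let each side have $k=N/2$ vertices. For a subset $S$ of one side, summing over the other side gives

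$$
\sum_v\big(\deg_S(v)-\Delta|S|/k\big)^2\le4\Delta\,|S|\,(1-|S|/k)\le\Delta k.
$$

So if $|S|\ge k/2$, at most $16k/\Delta\le k/10$ vertices have fewer than $\Delta/4$ neighbors in $S$.

Suppose at least half of each side failed in the previous round, counting everyone as failed before the first round. A variable with at least $\Delta/4$ failed neighbors is now satisfied with probability at most $1/10$. The expected number of satisfied variables on each side is therefore at most $k/5$.

Changing one value changes this number by at most $\Delta$. By the bounded differences inequality [16], at least half of each side fails again, except with probability $e^{-\Omega(N)}$. A union bound over the rounds completes the proof. ∎

## VI. Conclusion

With a common round counter and unrestricted local computation, the optimal worst-case convergence time of a decentralized solver is $(N+B^{\Delta+1})^{\Theta(1)}$ for $2\le\Delta<N$. Slot assignment needs only polynomially many rounds on every conflict graph, and so do binary problems with fixed $B$ and bounded degeneracy. For bounded degree, tractable finite languages also admit polynomial local computation.

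The exponents obtained are large, and the solvers are not proposed as practical protocols. It remains open to find the optimal exponent of $N$, to extend Theorem 4 beyond binary clauses, and to remove the common round counter.
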